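# A Short Proof of Strong Convergence to Equilibrium in Bayesian Regression Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Jordan and Lin showed that a strictly monotone Bayesian regression game with compact action sets and Lipschitz gradients has a unique equilibrium, and that an anchored reflected gradient method converges to it in norm. We derive existence and convergence from one inequality, summed twice. The plain sum shows that weak cluster points of the averaged iterates are equilibria. The sum weighted by the iteration counter bounds the error of the last iterate by an affine function of that same average. No existence theorem, convergence theorem or auxiliary lemma on real sequences is invoked. The argument allows larger stepsizes and covers merely monotone games, where it selects the equilibrium of least norm. We also give a short direct proof of the existence and uniqueness theorem for continuous, possibly non-Lipschitz, operators.

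## 1 Introduction

In a Bayesian regression game (Großhans et al., 2013), a learner fits a model while an adversary perturbs the data, and the learner knows the adversary's costs only through a prior. A strategy of the adversary is a function of its private costs, so equilibria generally lie in an infinite-dimensional space. Bounded sequences there need not have convergent subsequences. This complicates both proving that an equilibrium exists and approximating it in norm.

Guo, Jordan and Lin (2021), henceforth GJL, treat both problems through a monotone variational inequality (VI). Their existence and uniqueness results (Theorems 2.4 and 2.7) rest on the Browder–Hartman–Stampacchia theorem. Their Theorem 3.2, which we take as the main theorem, states that the *projected reflected gradient with inertial extrapolation* (PRG-IE) converges strongly to the unique equilibrium. Its proof starts from the existence theorem, combines projection inequalities at consecutive iterations, and derives two recursions for a residual. It then identifies weak limits along nested subsequences and applies a lemma of Saejung and Yotkaew (2012). This raises a question: *Can a single elementary estimate give both the equilibrium and strong convergence to it?*

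**Contributions.** We show that it can. First, we observe that PRG-IE is, up to an error $O(t^{-2})$, the ordinary reflected gradient method for a regularized operator. One projection inequality and a summation by parts then give an energy estimate that holds at *every* feasible point.

Second, we sum this estimate with weights $1$ and $t$. If $m_N$ is the average of the projected iterates $y_2,\dots,y_{N+1}$, the two sums give
$$\langle Tz,m_N-z\rangle\le o(1),\qquad \tfrac78\|y_{N+1}-p\|^2\le\langle p,p-m_N\rangle+o(1)$$
for every feasible $z$ and every equilibrium $p$. The theorem follows in a few lines. We never need to show that successive iterates approach each other, or to identify their weak limits.

Third, we prove GJL's Theorems 2.4 and 2.7 directly, by a least-squares version of a classical argument. This part is independent of the main theorem.

**Organization.** Section 1.1 discusses earlier work. Section 2 describes the game, its VI and the general existence theorem. Section 3 states the main theorem, and Section 4 concludes. All proofs are in the appendix.

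**Notation.** We write $P_S$ for the projection onto a nonempty closed convex set $S$, $I$ for the identity, $a_+=\max\{a,0\}$, and $2S-S=\{2x-y:x,y\in S\}\supseteq S$. Matrices carry the Frobenius inner product. A map $T$ is *monotone* if $\langle Tx-Ty,x-y\rangle\ge0$ for all $x,y$, and *strictly monotone* if the inequality is strict for $x\ne y$. We use two textbook facts about real Hilbert spaces:

- $\langle P_Sx-x,P_Sx-z\rangle\le0$ for all $z\in S$.
- Bounded closed convex sets are weakly compact and weakly sequentially compact.

### 1.1 Related Work

**Reflected gradient methods.** The reflected step is due to Malitsky (2015), whose estimate GJL adapt. Energies with a telescoping cross term appear in Malitsky and Tam (2018) and Cevher and Vũ (2019), and our cross term is close to that of the latter. Obtaining solutions as weak limits of averages goes back to Bruck (1977) and Passty (1979). Hsieh et al. (2019) analyze averages of the reflected method.

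**Anchoring and strong convergence.** Anchoring originates with Halpern (1967), and Wittmann (1992) covered weights of order $1/t$. Its link with Tikhonov regularization is known; see Boţ and Nguyen (2024) and especially Chen (2026), who builds anchored methods by regularizing the operator inside a base method. Multiplying an anchored recursion by $t$ is also standard.

We know of no proof for PRG-IE other than GJL's. Among neighboring methods, Izuchukwu et al. (2022) use the same subsequence lemma as GJL. Li et al. (2026) give a short analysis of a different anchored reflected method, with residual rates and without bounded domains. Their strong convergence proof relies on the resolvent of the full operator and on Wittmann's theorem. We replace these tools by deducing norm convergence of the iterates from weak cluster points of their averages, a step we have not found in earlier analyses of these methods.

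**Equilibrium existence.** The VI description of Bayesian equilibria follows Ui (2016) and GJL. Theorem 2.3 below is due to Browder (1965) and Hartman and Stampacchia (1966). Our proof follows the finite-intersection approach of Minty (1962a,b), with a sum of squared violations like the one Brown and von Neumann (1950) used for symmetric games. Crouzeix (2016) gives an elementary finite-dimensional proof. We claim no new method for that theorem.

## 2 Bayesian Regression Games

In this section we recall the game, express its equilibria through a VI, and state the general existence result.

### 2.1 Basic setup

The learner chooses $w\in\mathcal W\subseteq\mathbb R^m$. The data generator observes weights $c\in\mathbb R^n$, drawn from a prior $q$, and chooses $X\in\mathcal X\subseteq\mathbb R^{n\times m}$. Their costs are $\theta_l(w,X)$ and $\theta_d(w,X,c)$; we suppress the learner's fixed weights. Set
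$$\mathcal H=\mathbb R^m\times L^2(q;\mathbb R^{n\times m}),\qquad \Sigma=\{\sigma\in L^2:\sigma(c)\in\mathcal X\text{ a.e.}\},\qquad S=\mathcal W\times\Sigma,$$
and
$$T(w,\sigma)=\Big(\mathbb E_q\big[\nabla_w\theta_l(w,\sigma(c))\big],\ \nabla_X\theta_d(w,\sigma(\cdot),\cdot)\Big).$$

As is implicit in GJL's definition of $T$, costs and gradients are measurable, and both gradients are square integrable along each profile in $S$. GJL regard $w$ as a constant function and leave the first component of $T$ unaveraged. Averaging is the orthogonal projection onto constant functions. It therefore preserves continuity and changes neither the VI, nor monotonicity and coercivity, nor the algorithm.

**Assumption 2.1.** The sets $\mathcal W$ and $\mathcal X$ are nonempty, closed and convex. Each cost is convex and continuously differentiable in its player's own action.

In particular, $S$ is nonempty, closed and convex.

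**Definition 2.1.** A profile $(w_\star,\sigma_\star)\in S$ is a *Bayesian equilibrium* if

1. $\mathbb E_q[\theta_l(w,\sigma_\star(c))-\theta_l(w_\star,\sigma_\star(c))]\ge0$ for all $w\in\mathcal W$, and
2. $\sigma_\star(c)$ minimizes $\theta_d(w_\star,\cdot,c)$ over $\mathcal X$ for almost every $c$.

### 2.2 Infinite-dimensional variational inequality model

**Lemma 2.2.** *Under Assumption 2.1, a profile $p\in S$ is a Bayesian equilibrium if and only if*
$$\langle Tp,z-p\rangle\ge0\qquad\text{for all }z\in S.\tag{1}$$

### 2.3 Equilibrium existence and uniqueness

**Theorem 2.3 (Existence and uniqueness).** *Let $S$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and let $T:S\to\mathcal H$ be continuous and monotone. Suppose that $S$ is bounded, or that for some $z_0\in S$,*
$$\frac{\langle Tz,z-z_0\rangle}{\|z\|}\to+\infty\qquad\text{as }\|z\|\to\infty,\ z\in S.$$
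*Then (1) has a solution. If $T$ is strictly monotone, the solution is unique.*

Compact sets are bounded, so this contains GJL's Theorems 2.4 and 2.7.

## 3 Projected Reflected Gradient with Inertial Extrapolation

We write $x_t=(w_t,\sigma_t)$ and $y_t=(\widetilde w_t,\widetilde\sigma_t)$ for the two sequences in GJL's Algorithm 1.

> **Algorithm 1 (PRG-IE).** Choose $y_0,y_1,x_1\in S$ and $\gamma>0$. For $t=1,2,\dots$, compute
> $$u_t=2y_t-y_{t-1},\qquad y_{t+1}=P_S(x_t-\gamma Tu_t),\qquad x_{t+1}=\frac{x_t}{2t}+\Big(1-\frac1t\Big)y_{t+1}.$$

**Assumption 3.1.**

(i) $\mathcal W$ and $\mathcal X$ are compact and contain the origin.

(ii) $T$ is monotone on $2S-S$.

(iii) On $(2\mathcal W-\mathcal W)\times(2\mathcal X-\mathcal X)$, the maps $\nabla_w\theta_l$ and $\nabla_X\theta_d(\cdot,\cdot,c)$, for every $c$, are $L$-Lipschitz for the norm $\|w\|+\|X\|$.

The domains in (ii) and (iii) account for the points $u_t$, which may leave $S$. GJL state monotonicity without restricting its domain. They state the Lipschitz bound on $\mathcal W\times\mathcal X$, but their proof (Lemma C.4) applies both conditions at the points $u_t$. Assumption 3.1 makes this explicit, and Example 3.1 shows that a condition outside $S$ is unavoidable.

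**Theorem 3.2.** *Suppose that Assumptions 2.1 and 3.1 hold and $0<\gamma<1/(16L)$. Then the Bayesian equilibria form a nonempty closed convex set, and its element $(w_\star,\sigma_\star)$ of least norm satisfies*
$$\|w_t-w_\star\|^2+\mathbb E_q\big[\|\sigma_t(c)-\sigma_\star(c)\|^2\big]\to0.$$
*If $T$ is strictly monotone on $S$, this is the only equilibrium.*

GJL's Theorem 3.2 is the strictly monotone case with $\gamma<\min\{1,1/(100L)\}$. They mention an extension to monotone games without proving it.

**Example 3.1.** Let $\mathcal W=\mathcal X=[-1,1]$, $\theta_d=X^2/2$ and $\theta_l=w^2/2+(|w|-1)_+^2/\gamma$. Then $T$ is strictly monotone everywhere, and both gradients are $1$-Lipschitz on $\mathcal W\times\mathcal X$. However, $\gamma\nabla_w\theta_l(\pm3)=\pm(3\gamma+4)$. Starting from $\widetilde w_0=-1$ and $\widetilde w_1=1$, we get $\widetilde w_t=(-1)^{t+1}$ for all $t$. Since $w_t-\widetilde w_t\to0$, the sequence $w_t$ diverges.

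## 4 Conclusions

One energy estimate yields both an equilibrium and the strong convergence of PRG-IE. With anchoring weights $1/t$, the accumulated effect of the anchor is an inner product with the average iterate, and weak compactness suffices to control it. We have not treated other anchoring schedules, or GJL's separate randomized algorithm for finite priors.

## Appendix A. Postponed Proofs in Section 2

**Proof of Lemma 2.2.** Let $p=(w_\star,\sigma_\star)$ and $Tp=(g,h)$. Since $S$ is a product, (1) is equivalent to the two conditions
$$\langle g,w-w_\star\rangle\ge0\quad(w\in\mathcal W),\qquad \mathbb E_q\langle h,\sigma-\sigma_\star\rangle\ge0\quad(\sigma\in\Sigma).$$

By convexity, the difference quotients of $\theta_l(\cdot,\sigma_\star(c))$ along $[w_\star,w]$ lie between its directional derivatives at the two endpoints, which are integrable. We may therefore differentiate under the expectation. The first condition is then the first-order criterion for the learner's convex problem.

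Suppose the second condition holds. Fix $X\in\mathcal X$, and let $\sigma$ equal $X$ on $\{c:\langle h(c),X-\sigma_\star(c)\rangle<0\}$ and $\sigma_\star$ elsewhere. The condition forces this set to be null. Letting $X$ range over a countable dense subset of $\mathcal X$, we find that for almost every $c$,
$$\langle h(c),X-\sigma_\star(c)\rangle\ge0\qquad\text{for all }X\in\mathcal X.$$
This is the first-order criterion for the generator's convex problem. Conversely, it gives the second condition by integration. ∎

The next lemma is Minty's classical observation.

**Lemma A.1.** *Let $T$ be continuous and monotone on a closed convex set $S$. A point $p\in S$ solves (1) if and only if*
$$\langle Tz,p-z\rangle\le0\qquad\text{for all }z\in S.\tag{2}$$
*Hence the solution set is closed and convex. It has at most one element if $T$ is strictly monotone.*

*Proof.* Monotonicity gives $\langle Tz,z-p\rangle\ge\langle Tp,z-p\rangle$, so (1) implies (2). For the converse, apply (2) at $p+s(z-p)$, divide by $s$, and let $s\downarrow0$. If $p$ and $p'$ both solve (1), testing each against the other gives $\langle Tp-Tp',p-p'\rangle\le0$. Strict monotonicity then forces $p=p'$. ∎

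**Proof of Theorem 2.3.** First let $S$ be bounded. The sets $\{p\in S:\langle Tz,p-z\rangle\le0\}$ are weakly compact, so it suffices to satisfy (2) for finitely many points $z_1,\dots,z_k$.

Let $p$ minimize $\sum_i\langle Tz_i,p-z_i\rangle_+^2$ over their convex hull, and put $a_i=\langle Tz_i,p-z_i\rangle_+$. Suppose that $A=\sum_ia_i>0$, and let $v=A^{-1}\sum_ia_iz_i$. Minimality gives $\sum_ia_i\langle Tz_i,v-p\rangle\ge0$. Hence
$$0<\sum_ia_i^2=\sum_ia_i\langle Tz_i,p-z_i\rangle\le\sum_ia_i\langle Tz_i,v-z_i\rangle=-\frac1{2A}\sum_{i,j}a_ia_j\langle Tz_i-Tz_j,z_i-z_j\rangle\le0.$$
This contradiction shows that every $a_i$ vanishes, as required.

In the coercive case, choose $R>\|z_0\|$ such that $\langle Tz,z-z_0\rangle>0$ whenever $z\in S$ and $\|z\|\ge R$. Let $p$ solve the VI on $S_R=\{z\in S:\|z\|\le R\}$. Testing against $z_0$ shows that $\|p\|<R$. For any $z\in S$, the point $p+s(z-p)$ thus lies in $S_R$ for small $s>0$, and testing against it gives (1). Uniqueness is part of Lemma A.1. ∎

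## Appendix B. Postponed Proofs in Section 3

We work under the hypotheses of Theorem 3.2 and do not use Theorem 2.3.

All $x_t$ and $y_t$ lie in the bounded set $S$, because $x_{t+1}$ is a convex combination of $x_t$, $y_{t+1}$ and $0$. By Assumption 3.1(iii) and Jensen's inequality, $T$ is $2L$-Lipschitz on $2S-S$:
$$\|T(w,\sigma)-T(w',\sigma')\|^2\le2L^2\,\mathbb E_q\big[(\|w-w'\|+\|\sigma(c)-\sigma'(c)\|)^2\big]\le4L^2\|(w,\sigma)-(w',\sigma')\|^2.$$
Since $2\gamma L<1/8$, there is $t_0\ge2$ such that the regularized operator
$$F_t=\gamma T+\frac{I}{2t}$$
is $\frac18$-Lipschitz on $2S-S$ for all $t\ge t_0$.

**Lemma B.1.** *Fix any $z\in S$, and set*
$$d_t=y_t-y_{t-1},\qquad f_t=F_tu_t-F_tz,\qquad E_t=\|y_t-z\|^2+2\langle f_t,d_t\rangle+\tfrac38\|d_t\|^2.$$
*The sequence $E_t$ is bounded, and $E_t\ge\frac78\|y_t-z\|^2$ for $t\ge t_0$. There is a constant $C$ such that, for all $t\ge1$,*
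$$E_{t+1}-\Big(1-\frac1t\Big)E_t+\Big\langle2\gamma Tz+\frac zt,\ y_{t+1}-z\Big\rangle\le\frac C{t^2}.\tag{3}$$

*Proof.* All the vectors involved are bounded uniformly in $t$. So $E_t$ is bounded, and after enlarging $C$ we need only consider $t\ge t_0$. Since $u_t=y_t+d_t$, the lower bound follows from
$$2|\langle f_t,d_t\rangle|\le\tfrac14\big(\|y_t-z\|+\|d_t\|\big)\|d_t\|\le\tfrac18\|y_t-z\|^2+\tfrac38\|d_t\|^2.$$

The update for $x_t$ can be written as
$$x_t-y_t=\frac{(x_{t-1}-y_{t-1})-u_t}{2(t-1)}.$$
Thus $x_t-y_t=O(1/t)$, and substituting this back gives $x_t=y_t-u_t/(2t)+O(t^{-2})$. Consequently,
$$y_{t+1}=P_S\big(y_t-F_tu_t+O(t^{-2})\big).$$
The projection inequality yields $\langle d_{t+1}+f_t+F_tz,\,y_{t+1}-z\rangle\le O(t^{-2})$, that is,
$$\|y_{t+1}-z\|^2-\|y_t-z\|^2+\|d_{t+1}\|^2+2\langle f_t,y_{t+1}-z\rangle+2\langle F_tz,y_{t+1}-z\rangle\le O(t^{-2}).\tag{4}$$

Because $y_{t+1}=u_t+d_{t+1}-d_t$, we have the summation-by-parts identity
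$$\langle f_t,y_{t+1}-z\rangle=\langle f_t,u_t-z\rangle+\langle f_{t+1},d_{t+1}\rangle-\langle f_t,d_t\rangle-\langle f_{t+1}-f_t,d_{t+1}\rangle.$$
For the first term on the right, monotonicity of $T$ gives $2\langle f_t,u_t-z\rangle\ge\|u_t-z\|^2/t$. For the last term, note that $f_{t+1}-f_t=F_tu_{t+1}-F_tu_t+O(t^{-2})$ and $u_{t+1}-u_t=2d_{t+1}-d_t$. Therefore
$$2\langle f_{t+1}-f_t,d_{t+1}\rangle\le\tfrac14\big(2\|d_{t+1}\|+\|d_t\|\big)\|d_{t+1}\|+O(t^{-2})\le\tfrac58\|d_{t+1}\|^2+\tfrac18\|d_t\|^2+O(t^{-2}).$$
Inserting the identity and these two bounds into (4), we obtain
$$E_{t+1}-E_t+\frac{\|u_t-z\|^2}t+\frac{\|d_t\|^2}4+2\langle F_tz,y_{t+1}-z\rangle\le O(t^{-2}).\tag{5}$$

Finally, $E_t-\|u_t-z\|^2=\langle2f_t-2(y_t-z)-\frac58d_t,\,d_t\rangle\le M\|d_t\|$ for some constant $M$. Hence
$$\frac{E_t}t\le\frac{\|u_t-z\|^2}t+\frac{\|d_t\|^2}4+\frac{M^2}{t^2}.$$
Together with (5) and $2F_tz=2\gamma Tz+z/t$, this proves (3). ∎

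**Proof of Theorem 3.2.** Let $m_N=\frac1N\sum_{t=1}^Ny_{t+1}\in S$.

*The plain sum.* Fix $z\in S$. By boundedness, (3) implies
$$E_{t+1}-E_t+2\gamma\langle Tz,y_{t+1}-z\rangle\le O(1/t).$$
Averaging over $t=1,\dots,N$ gives
$$\langle Tz,m_N-z\rangle\le O\Big(\frac{1+\log N}N\Big).$$
So every weak subsequential limit of $(m_N)$ satisfies (2). Such limits exist and lie in $S$, by weak sequential compactness. By Lemmas A.1 and 2.2 they are equilibria, and the set of equilibria is nonempty, closed and convex. It is a singleton if $T$ is strictly monotone.

Let $p$ be the projection of $0$ onto this set. Then $\langle p,p-v\rangle\le0$ for every equilibrium $v$. Every subsequence of $(m_N)$ has a further subsequence converging weakly to an equilibrium, so
$$\limsup_{N\to\infty}\,\langle p,p-m_N\rangle\le0.\tag{6}$$

*The weighted sum.* Take $z=p$ in (3). Discard the term $2\gamma\langle Tp,y_{t+1}-p\rangle\ge0$ and multiply by $t$:
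$$tE_{t+1}-(t-1)E_t\le\langle p,p-y_{t+1}\rangle+\frac Ct.$$
Averaging over $t=1,\dots,N$ gives, for $N\ge t_0$,
$$\tfrac78\|y_{N+1}-p\|^2\le E_{N+1}\le\langle p,p-m_N\rangle+\frac{C(1+\log N)}N.$$
By (6), $y_t\to p$ in norm. Since $x_{t+1}-y_{t+1}=(x_t/2-y_{t+1})/t\to0$, also $x_t\to p$ in norm. ∎
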